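# On the Welfare Gained by Not Converging to Nash Equilibrium

Claude

*Autonomous unpublished manuscript*

## Abstract

Anagnostides, Panageas, Farina, and Sandholm showed that *optimistic mirror descent (OMD)* either visits an $\epsilon$-Nash equilibrium or beats the welfare bound of the *smoothness framework* by a surplus of order $\epsilon^2$. We study how far this dichotomy can be improved in games with $n$ players and $m$ actions each.

First, the quadratic law is tight for OMD with a common smooth regularizer, for every common constant learning rate. Second, other no-regret dynamics with the same feedback earn a surplus *linear* in $\epsilon$. Our main result is that, for fixed small $\epsilon$, $n\le \mathrm{poly}(m)$, and $K$ between a constant and $n$, uncoupled dynamics need $m^{\Theta(K)}$ rounds and bits of communication to guarantee surplus $K\epsilon$. When smoothness is defined with a single comparator, the lower bound holds even if only the *average* player must be within $\epsilon$ of a best response. Finally, unless PPAD $\subseteq$ FP, the best exponent of $\epsilon$ attainable in polynomial time is $1$ for approximate equilibria and $2$ for well-supported equilibria.

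## 1 Introduction

Roughgarden's smoothness framework [Rou15] bounds the welfare of Nash equilibria, and the same bound extends to no-regret learning whether or not the learners converge. In this sense, failing to reach equilibrium costs nothing.

Anagnostides, Panageas, Farina, and Sandholm [APFS22, Theorem 3.8] discovered that it can even pay. If OMD stays $\epsilon$ away from equilibrium, the sum of the players' regrets decreases linearly in time. The average welfare in a $(\lambda,\mu)$-smooth game is then at least
$$\frac{\lambda\,\mathrm{OPT}+s}{1+\mu}$$
for a positive *surplus* $s$. With Euclidean regularization, their bound gives $s=\Theta(\epsilon^2/(nm))$.

This surplus is small in two ways. It is quadratic in $\epsilon$, although some player could gain $\epsilon$ at once. It also does not grow with the population, although welfare typically does. One might hope that if the average player can gain $\epsilon$, then good dynamics collect a surplus of order $n\epsilon$. We therefore ask: *How much welfare can learning dynamics guarantee in return for not finding an equilibrium?*

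### 1.1 Overview of our Contributions

We first show that the exponent in [APFS22] is correct for OMD (Theorem 3.1). There is a four-player game in which OMD never visits an $\epsilon$-Nash equilibrium and earns surplus $O(\epsilon^2)$. The players share a smooth regularizer and a learning rate, and the rate may be tuned to the game.

The quadratic law can nevertheless be broken. We give dynamics in which each player maintains a slowly changing *anchor* strategy, and the players take turns best responding to the anchors. No messages are exchanged. Up to a vanishing term, every player's average regret is negative in proportion to that player's own incentive to deviate from the anchors (Theorem 4.2). With communication, the surplus rises to $K\epsilon$ at a cost of $(nm)^{O(K+\log(1/\epsilon))}$ rounds and bits (Theorem 4.4).

Our main lower bound applies to all uncoupled dynamics (Theorem 5.1). For small $\epsilon$ and $k$ between a constant and $n/2$, dynamics of cost $m^{ck}$ can be forced to leave a *total* incentive to deviate of more than $n\epsilon$ in every round, while earning surplus only $O(k\epsilon)$. The hope for a surplus of order $n\epsilon$ therefore fails at any subexponential cost. The proof replaces each player of a hard game by a crowd. This multiplies the incentives to deviate without increasing the available surplus. For fixed $\epsilon$ and $n\le\mathrm{poly}(m)$, the upper and lower bounds match up to the constant in the exponent (Corollary 5.2).

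Finally, we consider computation (Theorem 5.5). Unless PPAD $\subseteq$ FP, no polynomial-time algorithm improves on the linear exponent. For *well-supported* equilibria, none improves on the quadratic exponent. The proof in [APFS22] in fact produces a well-supported equilibrium, so its exponent is optimal for what it delivers.

### 1.2 Further Related Work

Kleinberg, Ligett, Piliouras, and Tardos [KLPT11] gave a game in which cycling dynamics outperform equilibrium. An asymptotic dichotomy between convergence and negative regret appears in [HAM21]. Dichotomies related to that of [APFS22] were later proved for individual regrets in bimatrix games [AFPS22] and for an ellipsoid method [AFSZ25].

Closest to our work, Anagnostides and Sandholm [AS23] obtained a welfare surplus from clairvoyant gradient descent while keeping each player's regret small. They also showed that equilibria are tractable when the robust price of anarchy tends to $1$ quickly enough. Their error is proportional to the square root of the slack in the smoothness bound. Corollary 4.3 removes the square root, and Remark 5.3 shows that a fast rate is necessary. We are not aware of an earlier linear guarantee, or of a lower bound on the cost of a given surplus.

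Last-iterate convergence itself has been studied much further, for example in zero-sum games [CFG+24] and harmonic games [LMP+24, LBA+26]. In those classes a weighted sum of regrets is never negative.

We follow Hart and Mansour [HM10] in measuring uncoupled dynamics by their communication. Our lower bounds build on the hardness results of [BR17, GKP21, CDT09].

## 2 Preliminaries

**Normal-Form Games.** There are $n\ge2$ players with at most $m\ge 2$ actions each. Utilities $u_i$ take values in $[0,1]$ and are extended multilinearly to mixed profiles $x$. We write $\mathrm{SW}(x)=\sum_i u_i(x)$, $\mathrm{OPT}=\max_x \mathrm{SW}(x)$, and
$$\mathrm{gap}_i(x)=\max_{a}u_i(a,x_{-i})-u_i(x).$$
A profile is an *$\epsilon$-Nash equilibrium* if every gap is at most $\epsilon$. It is *$\epsilon$-well-supported* if every action played with positive probability is within $\epsilon$ of a best response. Its *average gap* is $\frac1n\sum_i\mathrm{gap}_i(x)$.

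**Regret.** A *run* is a sequence of mixed profiles $x^{(1)},\dots,x^{(T)}$. With $u_i^{(t)}=u_i(\cdot,x_{-i}^{(t)})$, the regret of player $i$ is
$$\mathrm{Reg}_i^T=\max_a\sum_{t=1}^T u_i^{(t)}(a)-\sum_{t=1}^T\langle x_i^{(t)},u_i^{(t)}\rangle .$$

**Smooth Games.** For $\lambda>0$ and $\mu\ge0$, a game is *$(\lambda,\mu)$-smooth* if some mixed profile $x^*$ satisfies
$$\sum_i u_i(x_i^*,x_{-i})\ge\lambda\,\mathrm{OPT}-\mu\,\mathrm{SW}(x)\qquad\text{for all }x. \tag{1}$$
The *robust price of anarchy* $\rho$ is the supremum of $\lambda/(1+\mu)$ over such pairs. Every Nash equilibrium has welfare at least $\rho\,\mathrm{OPT}$.

This single-comparator definition follows [SALS15], and it is all that the proof in [APFS22] uses. That paper states the stronger version in which a smoothness inequality holds for all pairs of action profiles. Remark 5.4 treats that version.

**Definition 2.1 (Surplus).** A run has *surplus* $s$ if, for every pair $(\lambda,\mu)$ for which the game is smooth,
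$$\frac1T\sum_{t=1}^T\mathrm{SW}(x^{(t)})\ge\frac{\lambda\,\mathrm{OPT}+s}{1+\mu}.$$

Summing (1) over a run shows that $\sum_i\mathrm{Reg}_i^T\le -sT$ implies surplus $s$. Our upper bounds prove this stronger statement about regret. Our lower bounds rule out even the weaker statement about welfare.

**Optimistic Mirror Descent.** Let $D$ be the Bregman divergence of a regularizer $\mathcal R$, and let $P_y(v)=\arg\max_x\{\langle x,v\rangle-D(x,y)\}$, where $x$ ranges over the simplex. OMD starts from $x_i^{(0)}=\hat x_i^{(0)}=\arg\min\mathcal R$ and sets
$$x_i^{(t)}=P_{\hat x_i^{(t-1)}}\big(\eta u_i^{(t-1)}\big),\qquad \hat x_i^{(t)}=P_{\hat x_i^{(t-1)}}\big(\eta u_i^{(t)}\big). \tag{OMD}$$

**Uncoupled Dynamics.** Each player knows only their own utility function. Players may broadcast bits, use private or shared randomness, and perform unlimited computation. In each round, each player chooses a mixed strategy. The *cost* is the worst-case number of rounds plus broadcast bits. This model includes learning from utility vectors with strategies of finite precision, because the players can reproduce that feedback by broadcasting their strategies.

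## 3 The Quadratic Law for Optimistic Mirror Descent

We begin with the algorithm analyzed in [APFS22].

**Theorem 3.1.** *Let $G\ge1$ and $0<\epsilon\le10^{-7}G^{-5/2}$. There is a game with four players and three actions each that has the following properties.*

1. *The game is $(\rho,0)$-smooth, where $\rho$ is its robust price of anarchy, and every profile has welfare at most $\rho\,\mathrm{OPT}+2\cdot10^8G^3\epsilon^2$.*
2. *Suppose that all players run OMD with the same learning rate $\eta>0$ and the same regularizer. Suppose that the regularizer is $1$-strongly convex and $G$-smooth in $\ell_2$, and is minimized at the uniform strategy. Then no iterate is an $\epsilon$-Nash equilibrium.*

The game consists of two independent variants of rock-paper-scissors. The first has constant stakes and defeats large learning rates. The second has stakes of order $\epsilon$ and a coordination bonus of order $\epsilon^2$. For every remaining learning rate, this bonus outweighs the damping supplied by optimism. The mechanism is a constrained relative of the instability in [APFS22, Proposition 5.3].

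## 4 Linear Surplus and Beyond

Our dynamics separate learning from exploitation, in the spirit of pairing a no-regret learner with a best responder [FS99].

Divide time into $E$ epochs of $L$ rounds each. Every player runs multiplicative weights over the epochs, tuned for horizon $E$. The reward vector of an epoch is the average of $u_i^{(t)}$ over its rounds. At the start of each epoch, the player rounds the current distribution to multiples of $1/(mE)$, moving it by at most $1/E$ in $\ell_1$. We call the result the *anchor* $\hat x_i$.

If $\hat x_i$ is the anchor during round $t$, define
$$\mathrm{gain}_i^{(t)}=\langle x_i^{(t)}-\hat x_i,\;u_i^{(t)}\rangle .$$

**Lemma 4.1.** *However the played strategies are chosen, after $T=LE$ rounds,*
$$\mathrm{Reg}_i^T\le 2L\sqrt{E\ln m}-\sum_{t=1}^T\mathrm{gain}_i^{(t)}.$$

It remains to find profiles with a large gain. OMD moves all players a little, so that their moves barely interfere. We instead move one player all the way to a best response.

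### 4.1 Taking Turns

Let $L=n+1$. In the first round of an epoch, everyone plays their anchor. In round $i+1$, player $i$ plays a best response to the utility vector observed in the first round, and everyone else plays their anchor. Each player needs only their own utility vectors and their place in the schedule.

**Theorem 4.2 (Linear Surplus).** *Suppose that all players follow these dynamics, and let $\hat x^{[e]}$ be the anchor profile of epoch $e$. Then, for every player $i$,*
$$\mathrm{Reg}_i^T\le2(n+1)\sqrt{E\ln m}-\sum_{e=1}^E\mathrm{gap}_i(\hat x^{[e]}).$$
*In particular, if $E\ge16n^2(n+1)^2\epsilon^{-2}\ln m$, both of the following hold.*

1. *Either some iterate is an $\epsilon$-Nash equilibrium, or the run has surplus $\epsilon/(2n+2)$.*
2. *Either some iterate has average gap at most $\epsilon$, or the run has surplus $\epsilon/2$.*

The factor $n$ in the first statement comes from giving turns to players who have nothing to gain. Communication removes it.

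**Corollary 4.3.** *For $0<\gamma<\epsilon$, there are uncoupled dynamics of cost $\mathrm{poly}(n,m,1/\gamma)$ that either play an $\epsilon$-Nash equilibrium or achieve $\sum_i\mathrm{Reg}_i^T<-(\epsilon-\gamma)T$. Hence, in a game where every run satisfies $\sum_i\mathrm{Reg}_i^T\ge-\delta T$ for some $\delta>0$, they find a $(\delta+\gamma)$-Nash equilibrium.*

The corresponding guarantee in Appendix A of [APFS22] is an $O(\sqrt\delta)$-Nash equilibrium.

### 4.2 Moving Several Players at Once

A larger surplus is available if about $K$ players move together and resolve their interaction in advance.

**Theorem 4.4.** *For every $K\ge1$ and $0<\epsilon\le1/2$, there are deterministic uncoupled dynamics of cost $(nm)^{O(K+\log(1/\epsilon))}$ that either play an $\epsilon$-Nash equilibrium or achieve $\sum_i\mathrm{Reg}_i^T\le-K\epsilon T$.*

The players compute an equilibrium subject to a shared budget on the probability of leaving their anchors. If the shadow price of the budget is low, the result is an approximate Nash equilibrium. If it is high, the total gain is large. We bound only the communication in this procedure, and do not claim that its computation is efficient.

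## 5 Lower Bounds for General Dynamics

### 5.1 Uncoupled Dynamics

We now state our main lower bound. It uses no complexity assumption.

**Theorem 5.1.** *There are absolute constants $c,\epsilon_0>0$ and $C\ge2$ with the following property. Let $m\ge3$ and $0<\epsilon\le\epsilon_0$, and let $k$ be even with $C\le k\le n/2$. For any uncoupled dynamics of cost at most $m^{ck}$, there is an $n$-player game with at most $m$ actions per player such that:*

1. *The game is $(\rho,0)$-smooth with a welfare-optimal comparator, where $\rho$ is its robust price of anarchy and $\rho\,\mathrm{OPT}=n/2$. Every profile has welfare at most $\rho\,\mathrm{OPT}+Ck\epsilon$.*
2. *With probability at least $0.99$, every iterate has average gap greater than $\epsilon$.*

Simply adding indifferent players to a hard $k$-player game would dilute the average gap. Taking many copies of it would inflate the available surplus. Our construction avoids both problems.

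We assign a crowd to each of the $k$ roles. A member of a crowd may stay out, or may enter and propose an action. The role is played by a random entrant. Each entrant is paid by comparison with the other entrants, as in competitive scoring rules [KG04]. These payments cancel, so the size of a crowd has no effect on the surplus. Yet when a role is played badly, the average member of its crowd can profit by proposing something better.

Together with Theorem 4.4, this determines the price of a given surplus.

**Corollary 5.2 (Cost of Surplus).** *There is an absolute constant $C'$ such that the following holds. Let $m\ge3$, $0<\epsilon\le\epsilon_0$, and $\max\{C',\log(1/\epsilon)\}\le K\le n$. Consider uncoupled dynamics that, in every game and with probability at least $2/3$, either play an $\epsilon$-Nash equilibrium or have surplus $K\epsilon$. Their least possible cost lies between $m^{\Omega(K)}$ and $(nm)^{O(K)}$. In particular, it is $m^{\Theta(K)}$ when $n\le\mathrm{poly}(m)$.*

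When $n$ is superpolynomial in $m$, we leave open whether the base of the exponential must depend on $n$.

**Remark 5.3 (Large Games).** For games with boundedly many actions and bounded smoothness parameters, [AS23, Theorem 3.1] gives efficient dynamics with vanishing average gap when $\lambda/(1+\mu)=1-o(1/n)$. Take $m=3$, $\epsilon=\epsilon_0$, and any $k=\omega(\log n)$ in Theorem 5.1. The resulting games have $\mu=0$ and $\rho\ge1-O(k/n)$, yet reaching a small constant average gap has superpolynomial cost. In general games, the required rate is therefore $1/n$ up to logarithmic factors.

**Remark 5.4 (Smoothness for All Pairs).** Corollary 5.2 also holds under the all-pairs definition of smoothness in [APFS22]. The upper bound concerns regret and is unaffected. The lower bound needs only one player with a large gap, so padding can replace the crowds. The details are in Appendix C.

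### 5.2 Polynomial-Time Algorithms

Finally, we allow a centralized algorithm that sees the whole game.

**Theorem 5.5.** *Fix $\alpha\in(0,1)$ and $\beta\ge0$. Consider algorithms that receive a three-player normal-form game and $\epsilon>0$, and output a run in time polynomial in the input size and $1/\epsilon$. Unless PPAD $\subseteq$ FP, no such algorithm has either of the following guarantees.*

1. *The run contains an $\epsilon$-Nash equilibrium or has surplus $\epsilon^{1-\alpha}/m^\beta$.*
2. *The run contains an $\epsilon$-well-supported equilibrium or has surplus $\epsilon^{2-\alpha}/m^\beta$.*

Both exponents are attained. Theorem 4.2 gives the first. The second follows from it, because an $\epsilon$-Nash equilibrium can be converted in polynomial time into an $O(n\sqrt\epsilon)$-well-supported one [DGP09].

OMD also attains the second exponent. The proof in [APFS22] finds a round in which $x^{(t)}$, $\hat x^{(t)}$, and $\hat x^{(t-1)}$ are all close. For a smooth regularizer, the optimality condition for $\hat x^{(t)}$ then shows that every action in its support is nearly a best response.

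## A Proofs from Section 3

**Proof of Theorem 3.1.** All norms are Euclidean. Let $V=\{v\in\mathbb R^3:\sum_av(a)=0\}$, let $J$ be a rotation of $V$ by a right angle, and let $p=(\frac12,\frac14,\frac14)$. We use three facts about $p$:

- Every point of the simplex is at distance less than $1$ from $p$.
- Every point of the relative boundary is at distance more than $0.3$ from $p$.
- The uniform strategy is at distance $1/\sqrt{24}>0.2$ from $p$.

*The game.* Split the players into two pairs, each with parameters $(\omega,\kappa)$. Write $M=\omega J+\kappa I$. A player who plays $x$ against a partner who plays $y$ receives
$$\tfrac12+\langle x-p,\;M(y-p)\rangle .$$
The *fast* pair has $(\omega,\kappa)=(\frac12,0)$. The *slow* pair has $\omega=100\sqrt G\,\epsilon$ and $\kappa=10^4G^2\omega^2$. The bound on $\epsilon$ gives $\omega\le10^{-5}G^{-2}$ for the slow pair. Thus $\kappa\le\omega/10$ in both pairs, and all utilities lie in $[0,1]$.

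*Welfare.* Playing $p$ earns exactly $\frac12$ against anything. Hence (1) holds with $\mu=0$ and $\lambda\,\mathrm{OPT}=2$. The profile in which everyone plays $p$ is a Nash equilibrium of welfare $2$, so $\rho\,\mathrm{OPT}=2$.

Since $J$ is skew-symmetric, the welfare of a pair is $1+2\kappa\langle x-p,y-p\rangle\le1+2\kappa$. This proves the first claim.

*Gaps.* By symmetry, partners play the same strategy in every round. Fix a pair, and write $z^{(t)}=x^{(t)}-p$ and $\hat z^{(t)}=\hat x^{(t)}-p$ for either of its players. Up to an additive constant, that player's utility vector is $Mz^{(t)}$. Its norm is $\nu\|z^{(t)}\|$, where $\nu=\sqrt{\omega^2+\kappa^2}$.

The deviation to $p+0.3\,Mz^{(t)}/\|Mz^{(t)}\|$ is feasible whenever $z^{(t)}\neq0$. It shows that the player's gap is at least
$$0.3\,\nu\|z^{(t)}\|-\kappa\|z^{(t)}\|^2\ge0.2\,\omega\|z^{(t)}\|. \tag{2}$$

*Case 1: $\eta\ge15G$.* Consider the fast pair, and suppose that $\|z^{(t-1)}\|\ge0.2$. This holds for $t=1$. If $x^{(t)}$ were in the relative interior, its optimality condition would give
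$$1.5\,G\le\eta\|Mz^{(t-1)}\|\le G\|x^{(t)}-\hat x^{(t-1)}\|\le\sqrt2\,G,$$
which is false. So $x^{(t)}$ is on the boundary and $\|z^{(t)}\|>0.3$. By induction and (2), the gap is always at least $0.02>\epsilon$.

*Case 2: $\eta<15G$.* Consider the slow pair, and let $h=\eta\nu\le30G\omega\le1/(10\sqrt G)$. Strong convexity gives $\|z^{(t)}-\hat z^{(t-1)}\|\le h$. Define $\Phi_t=D(p,\hat x^{(t)})$, so that
$$\tfrac12\|\hat z^{(t)}\|^2\le\Phi_t\le\tfrac G2\|\hat z^{(t)}\|^2 .$$

We show by induction that $\Phi_t\ge1/50$. Initially $\Phi_0\ge1/48$. If $\Phi_{t-1}\ge1/50$, then
$$\|z^{(t)}\|\ge\frac1{5\sqrt G}-h\ge\frac1{10\sqrt G}. \tag{3}$$
If $\hat x^{(t)}$ is on the boundary, then $\Phi_t\ge0.045$. Otherwise, $\nabla\mathcal R(\hat x^{(t)})-\nabla\mathcal R(\hat x^{(t-1)})$ agrees with $\eta Mz^{(t)}$ on $V$. The three-point identity then gives
$$\begin{aligned}\Phi_t-\Phi_{t-1}&=D(\hat x^{(t-1)},\hat x^{(t)})+\eta\langle Mz^{(t)},\hat z^{(t-1)}\rangle\\&\ge\eta\kappa\|z^{(t)}\|^2-h^2\\&\ge\eta\,(100G\omega^2-30G\omega^2)>0,\end{aligned}$$
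where the last line uses (3), $\eta<15G$, and $\nu^2\le2\omega^2$.

This completes the induction, so (3) holds in every round. By (2), the gap is always at least $\omega/(50\sqrt G)=2\epsilon$. ∎

## B Proofs from Section 4

**Proof of Lemma 4.1.** On any sequence of $E$ reward vectors with entries in $[0,1]$, multiplicative weights has regret at most $\sqrt{(E\ln m)/2}$ [CL06, Theorem 2.2]. Rounding adds at most $1$, and the sum is at most $2\sqrt{E\ln m}$.

Each reward vector averages $L$ rounds. So the anchors have regret at most $2L\sqrt{E\ln m}$ against $u_i^{(1)},\dots,u_i^{(T)}$. The played strategies earn exactly $\sum_t\mathrm{gain}_i^{(t)}$ more than the anchors against these vectors. ∎

**Proof of Theorem 4.2.** During the turn of player $i$, all other players use their anchors. The gain of player $i$ in that round is therefore $\mathrm{gap}_i(\hat x^{[e]})$. In the other rounds of the epoch it is zero. Lemma 4.1 gives the regret bound.

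Sum that bound over the players and divide by $T=(n+1)E$. For the stated $E$,
$$\frac1T\sum_i\mathrm{Reg}_i^T\le\frac{\epsilon}{2(n+1)}-\frac1{(n+1)E}\sum_{e}\sum_i\mathrm{gap}_i(\hat x^{[e]}).$$
Every anchor profile is played. If no iterate is an $\epsilon$-Nash equilibrium, each inner sum exceeds $\epsilon$, which gives the first claim. If every iterate has average gap above $\epsilon$, each inner sum exceeds $n\epsilon$. The second claim follows because $(n-\frac12)/(n+1)\ge\frac12$. ∎

**Proof of Corollary 4.3.** Take $L=1$. In each round, the players broadcast their anchors. Each then broadcasts whether their gap at the anchor profile exceeds $\epsilon$. If any gap does, the first such player best responds. All other players use their anchors.

If no $\epsilon$-Nash equilibrium is played, then some player best responds in every round. Lemma 4.1 gives
$$\sum_i\mathrm{Reg}_i^T<2n\sqrt{T\ln m}-\epsilon T.$$
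It suffices to take $T=\lceil4n^2\gamma^{-2}\ln m\rceil$. For the last assertion, set $\epsilon=\delta+\gamma$. ∎

**Proof of Theorem 4.4.** Take $L=1$, $B=4K$, $\xi=\epsilon/12$, and $d=\lceil6B+\log_2(2/\xi)\rceil$. Each round begins with a broadcast of the anchors $\hat x$.

*Profiles within the budget.* Let $W$ be the polytope of families $w=(w_i)$ of nonnegative vectors, indexed by each player's actions, such that
$$\|w_i\|_1\le1\ \text{ for all }i,\qquad\sum_i\|w_i\|_1\le B.$$
For $w\in W$, put $x_i^w=(1-\|w_i\|_1)\hat x_i+w_i$. Under this strategy, player $i$ *departs* to action $a$ with probability $w_i(a)$, and otherwise follows the anchor. Define
$$r_i(a;w)=u_i(a,x^w_{-i})-u_i(\hat x_i,x^w_{-i}).$$
At the profile $x^w$, player $i$ has gain $\langle r_i,w_i\rangle$ and gap $\max_ar_i(a)-\langle r_i,w_i\rangle$.

*A public approximation.* Departures are independent, and their probabilities sum to at most $B$. The probability of at least $d$ departures is therefore at most
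$$B^d/d!\le(eB/d)^d\le2^{-d}\le\xi/2.$$

Each player $i$ broadcasts a table, accurate to within $\xi/2$. It lists the expected utility of each of their actions when a specified set of at most $d$ other players departs to specified actions, and the rest follow their anchors. The table has at most $m(nm+1)^d$ entries.

Weighting the entries by their probabilities under $w$ gives a public polynomial in $w$ that is within $\xi$ of $u_i(a,x^w_{-i})$ throughout $W$. We thus obtain public continuous functions $\tilde r_i(a;w)$ with $|\tilde r_i-r_i|\le2\xi$.

*The played profile.* By Brouwer's theorem, the map $w\mapsto\Pi_W(w+\tilde r(w))$ has a fixed point, where $\Pi_W$ is Euclidean projection. All players select the lexicographically smallest fixed point $w$, and play $x^w$.

This $w$ maximizes the linear function $\langle\tilde r(w),\cdot\rangle$ over $W$. Let $\tau\ge0$ be a Lagrange multiplier for the budget constraint. Then $\tau\sum_i\|w_i\|_1=\tau B$, and for every $i$,
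$$\langle\tilde r_i,w_i\rangle-\tau\|w_i\|_1=\max\Big\{0,\ \max_a\tilde r_i(a)-\tau\Big\}.$$
It follows that $\mathrm{gap}_i(x^w)\le\tau+4\xi$ for every $i$. It also follows that the total gain is at least $(\tau-2\xi)B$. Hence
$$\sum_i\mathrm{gain}_i\ge B\Big(\max_i\mathrm{gap}_i(x^w)-6\xi\Big).$$

*Conclusion.* If no $\epsilon$-Nash equilibrium is played, every round has total gain at least $B\epsilon/2=2K\epsilon$. For $T=\lceil4n^2\epsilon^{-2}\ln m\rceil$, Lemma 4.1 gives
$$\sum_i\mathrm{Reg}_i^T\le\epsilon T-2K\epsilon T\le-K\epsilon T.$$
The cost is $(nm+1)^d\cdot\mathrm{poly}(n,m,1/\epsilon)=(nm)^{O(K+\log(1/\epsilon))}$. ∎

## C Proofs from Section 5

### C.1 Hard Base Games

We use two known communication lower bounds. Both concern randomized protocols with success probability at least $2/3$. In this subsection, $|z|$ denotes the *normalized* Euclidean norm, whose square is the average squared coordinate of $z$.

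**Theorem C.1 ([BR17]).** *There is a constant $\epsilon_1>0$ with the following property. In $k$-player games with two actions per player, finding a profile at which at least $(1-\epsilon_1)k$ players have gap at most $\epsilon_1$ requires $2^{\Omega(k)}$ bits.*

**Theorem C.2 ([GKP21]).** *There are constants $\Lambda,\epsilon_2>0$ with the following property. Suppose that one party holds $f$ and another holds $g$, both $\Lambda$-Lipschitz maps from $[0,1]^d$ to itself in the normalized Euclidean norm. Finding $z$ with $|g(f(z))-z|\le\epsilon_2$ requires $2^{\Omega(d)}$ bits.*

The next lemma combines them using the standard imitation game [MT05, RW16].

**Lemma C.3.** *There are constants $\theta\in(0,1)$ and $c_1,k_0>0$ such that the following holds for all $M\ge2$ and all even $k\ge k_0$. In $k$-player games with at most $M$ actions per player, publicly announcing a profile of average gap at most $\theta$, with probability at least $2/3$, requires at least $M^{c_1k}$ bits.*

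**Proof.** Choose a constant integer $q\ge2$ and a constant $\theta\le\epsilon_1^2$ such that $\Delta=\sqrt{2\theta+q^{-2}}$ satisfies $(\Lambda^2+\Lambda+1)\Delta\le\epsilon_2$.

If $M\le q$, the claim follows from Theorem C.1 and Markov's inequality.

Otherwise, let $\ell=\lfloor\log_{q+1}M\rfloor\ge1$ and $d=\ell k/2$. Take an instance $(f,g)$ of Theorem C.2. Half of the players jointly choose $z\in\{0,1/q,\dots,1\}^d$, each controlling a block of $\ell$ coordinates. The other half choose $w$ in the same way. The owner of block $z_i$ receives $1-|z_i-g(w)_i|^2$, and the owner of block $w_i$ receives $1-|w_i-f(z)_i|^2$. Each party can simulate one half of the players.

Consider a mixed profile of average gap at most $\theta$. Put $\bar z=\mathbb Ez$, $\bar f=\mathbb Ef(z)$, and $\bar g=\mathbb Eg(w)$. Since $z$ and $w$ are independent, the average gap in the first half is
$$\mathbb E|z-\bar g|^2-\min_{z'}|z'-\bar g|^2,$$
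where $z'$ ranges over the grid. This average is at most $2\theta$, so $\mathbb E|z-\bar g|^2\le\Delta^2$. Likewise, $\mathbb E|w-\bar f|^2\le\Delta^2$.

The first inequality gives $|\bar z-\bar g|\le\Delta$ and $\mathbb E|z-\bar z|\le\Delta$, so $|f(\bar z)-\bar f|\le\Lambda\Delta$. The second gives $|g(\bar f)-\bar g|\le\Lambda\Delta$. Therefore
$$|g(f(\bar z))-\bar z|\le(\Lambda^2+\Lambda+1)\Delta\le\epsilon_2.$$
The announced profile thus solves the fixed-point problem, which requires $2^{\Omega(d)}=M^{\Omega(k)}$ bits. ∎

### C.2 Replacing Players by Crowds

Let $H$ be a $k$-player game with utilities $h_i\in[0,1]$. Let $n\ge2k$ and $0<\sigma\le1/2$. Partition $n$ players into crowds $C_1,\dots,C_k$, each of size at least $\lfloor n/k\rfloor\ge2$.

A member of $C_i$ either stays *out* or *enters* with an action of player $i$ in $H$. For an action profile $a$, let $p_i(a)$ be the empirical distribution of the actions of the entrants in $C_i$. If there are none, let it be uniform. Write $p_i(a_{-j})$ for the same distribution with player $j$ removed.

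Player $j\in C_i$ has utility $u_j=\frac12+\sigma v_j$, where $v_j$ is given by the following table.

| | No other member of $C_i$ enters | Another member of $C_i$ enters |
|---|---|---|
| $j$ stays out | $1/\lvert C_i\rvert$ | $0$ |
| $j$ enters with $b$ | $1$ | $h_i(b,p_{-i}(a))-h_i(p_i(a_{-j}),p_{-i}(a))$ |

These utilities lie in $[0,1]$, and those of crowd $C_i$ depend on $H$ only through $h_i$.

**Lemma C.4.** *The crowd game has the following properties.*

1. *It is $(\rho,0)$-smooth with a welfare-optimal comparator, where $\rho\,\mathrm{OPT}=n/2$ and $\mathrm{OPT}=n/2+k\sigma$.*
2. *For a mixed profile $x$, let $y_i=\mathbb E_{a\sim x}\,p_i(a)$. Then, for every $i$,*
$$\sum_{j\in C_i}\mathrm{gap}_j(x)\ge\sigma\,(|C_i|-1)\,\mathrm{gap}_i^H(y).$$

**Proof.** Let $s_i(a)$ be the number of entrants in $C_i$. For any list of at least two numbers, the leave-one-out means have the same sum as the list itself. The payments to two or more entrants therefore cancel, and
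$$\sum_{j\in C_i}v_j(a)=\mathbf 1[s_i(a)\le1]. \tag{4}$$

By (4), the profile in which everyone stays out is optimal and has welfare $n/2+k\sigma$. Staying out always earns at least $\frac12$. This profile thus satisfies (1) with $\mu=0$ and $\lambda\,\mathrm{OPT}=n/2$.

Now let everyone enter and play their role's strategy from a fixed Nash equilibrium of $H$. Each $v_j$ then has expectation zero, and no deviation gives it a positive expectation. This is a Nash equilibrium of welfare $n/2$. Hence $\rho\,\mathrm{OPT}=n/2$, which proves the first claim.

For the second claim, fix $i$. Let $b^*$ be a best response to $y_{-i}$ in $H$, and define
$$\delta(b)=h_i(b^*,y_{-i})-h_i(b,y_{-i})\in[0,1].$$
Let $F(a)$ be the mean of $\delta$ over the entrants in $C_i$, with $F(a)=1$ if there are none. Then
$$\mathrm{gap}_i^H(y)=\mathbb E\langle p_i(a),\delta\rangle\le\mathbb E\,F(a).$$

Different crowds act independently, and $h_i$ is multilinear. Taking the expectation over the other crowds therefore replaces $p_{-i}(a)$ by $y_{-i}$. Consequently, if $j\in C_i$ deviates by entering with $b^*$, the expected value of $v_j$ is $\mathbb E\,F(a_{-j})$. By (4),
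$$\sum_{j\in C_i}\mathrm{gap}_j(x)\ge\sigma\,\mathbb E\Big[\sum_{j\in C_i}F(a_{-j})-\mathbf 1[s_i(a)\le1]\Big].$$

We evaluate the bracket in three cases.

- If $s_i=0$, every value of $F$ is $1$, and the bracket equals $(|C_i|-1)F(a)$.
- If $s_i=1$, removing the entrant gives $1$, and removing anyone else gives $F(a)$. The bracket again equals $(|C_i|-1)F(a)$.
- If $s_i\ge2$, the leave-one-out identity shows that the bracket equals $|C_i|F(a)$.

In each case it is at least $(|C_i|-1)F(a)$, which proves the claim. ∎

**Proof of Theorem 5.1.** Let $M=m-1$, $\epsilon_0=\theta/24$, and $\sigma=12\epsilon/\theta$. We consider the crowd games built from $k$-player games $H$ with at most $M$ actions per player. If $C\ge12/\theta$, all of them satisfy the first claim, by Lemma C.4.

Since $\lfloor n/k\rfloor-1\ge n/(3k)$, the same lemma shows that a profile $x$ of average gap at most $\epsilon$ yields a profile $y$ of $H$ with average gap at most $3\epsilon/\sigma=\theta/4$.

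Suppose that dynamics of cost $Q$ play such an $x$ with probability more than $0.01$ in every crowd game. We construct a protocol for $H$. Player $i$ simulates the members of $C_i$, and can therefore compute $y_i^{(t)}$ for every round $t$. The players then test each round as follows.

1. Each player broadcasts a distribution $\tilde y_i^{(t)}$ within $\theta/(16k)$ of $y_i^{(t)}$ in $\ell_1$. This changes every gap by at most $\theta/8$.
2. Each player broadcasts their gap at $\tilde y^{(t)}$, rounded up to a multiple of $\theta/2$.
3. They accept $\tilde y^{(t)}$ if the average of the reports is at most $\theta$.

Every accepted profile has average gap at most $\theta$. If $y^{(t)}$ has average gap at most $\theta/4$, the reports average at most $7\theta/8$, so $\tilde y^{(t)}$ is accepted.

Repeating the simulation $200$ times independently gives success probability above $2/3$. The total communication is $O(Q\,kM\log(kM))$. By Lemma C.3, this is at least $M^{c_1k}$. When $k$ exceeds a sufficiently large absolute constant $C$, we obtain
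$$Q\ge M^{c_1k/2}\ge m^{c_1k/4}.$$
The theorem follows with $c=c_1/5$. ∎

**Proof of Corollary 5.2.** The upper bound is Theorem 4.4. For the lower bound, let $k$ be the largest even integer with $Ck<K$. If $C'$ is large enough, then $C\le k\le n/2$ and $k=\Omega(K)$. In the game of Theorem 5.1, no run has surplus $K\epsilon$, and dynamics of cost at most $m^{ck}$ play an $\epsilon$-Nash equilibrium with probability at most $0.01$. ∎

**Proof of Remark 5.4.** Give the first $k$ players the utilities $\frac12+\sigma h_i$, and give all others the constant utility $\frac12$. Let $\lambda=n/(2\,\mathrm{OPT})$. For all action profiles $a$ and $a^*$,
$$\sum_ju_j(a_j^*,a_{-j})\ge n/2\ge\lambda\,\mathrm{SW}(a^*).$$
The game is thus $(\lambda,0)$-smooth in the all-pairs sense, and no run has surplus above $k\sigma$. An $\epsilon$-Nash equilibrium of it restricts to a $(\theta/12)$-Nash equilibrium of $H$. The simulation above now applies with $y_i=x_i$. ∎

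### C.3 Computational Lower Bounds

**Proof of Theorem 5.5.** Unless PPAD $\subseteq$ FP, no algorithm finds a $\vartheta$-Nash equilibrium of every bimatrix game $(P,Q)$ with entries in $[0,1]$ in time polynomial in its size and $1/\vartheta$ [CDT09]. Fix such a game and $0<\vartheta\le1/2$. Let $0<r\le1/10$ be a parameter chosen below, and set $\epsilon=\vartheta r/6$.

*A common step.* Suppose that a two-player game $(v_1,v_2)$, with utilities in $[-1,1]$, has a profile $x^*$ satisfying
$$v_1(x_1^*,x_2)+v_2(x_1,x_2^*)\ge v_1(x)+v_2(x)-\delta\qquad\text{for all }x, \tag{5}$$
where $0\le\delta\le1$. Give its players the utilities $u_i=\frac13+\frac16v_i$. Add a third player with one action and utility $1-u_1-u_2$.

The resulting game has constant welfare $1$ and is $(1-\delta/6,0)$-smooth. No run in it has surplus above $\delta/6$. An error of $\epsilon$ in this game corresponds to an error of $\vartheta r$ in $(v_1,v_2)$.

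*Approximate equilibria.* Take $(v_1,v_2)=(rP,rQ)$, for which (5) holds with $\delta=2r$. We can choose $r$ inverse polynomial in $m$ and $1/\vartheta$ so that $\epsilon^{1-\alpha}/m^\beta>r/3$. The promised surplus is then impossible, so the run contains a $\vartheta$-Nash equilibrium of $(P,Q)$. We find it by checking each profile.

*Well-supported equilibria.* Define matrices $A$ and $B$ entrywise by
$$A=\frac{1+P}4\in\Big[\tfrac14,\tfrac12\Big],\qquad B=\frac{3-Q}4\in\Big[\tfrac12,\tfrac34\Big].$$
Give each player an additional action, *out*, which always pays zero. Let $x$ and $y$ be the subprobability vectors that the players place on their original actions. An original row $a$ and an original column $b$ pay, respectively,
$$(Ay)_a-r\qquad\text{and}\qquad r-(B^\top x)_b .$$
Since $A\le B$ entrywise,
$$v_1+v_2=x^\top(A-B)y-r\|x\|_1+r\|y\|_1\le r\|y\|_1 .$$

Let the first comparator put probability $4r$ on row $1$ and the rest on out. Let the second comparator be out. Their total payoff is
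$$4r\big((Ay)_1-r\big)\ge r\|y\|_1-4r^2.$$
So (5) holds with $\delta=4r^2$. We can choose $r$ inverse polynomial in $m$ and $1/\vartheta$ so that $\epsilon^{2-\alpha}/m^\beta>r^2$. The run must then contain a $\vartheta r$-well-supported equilibrium $(x,y)$ of $(v_1,v_2)$.

We use $\vartheta r\le r/2$ to bound the masses of $x$ and $y$.

1. If $y=0$, every original row pays $-r$, so $x=0$. Every original column then pays $r$, and the column player cannot use out. This is a contradiction, so $y\ne0$.
2. Some original column is used, so it pays at least $-r/2$. This gives $\|x\|_1\le3r<1$.
3. The row player therefore uses out, so every original row pays at most $r/2$. This gives $\|y\|_1\le6r<1$.
4. The column player therefore uses out, so every original column pays at most $r/2$. This gives $\|x\|_1\ge2r/3$.
5. Some original row is therefore used, so it pays at least $-r/2$. This gives $\|y\|_1\ge r$.

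Now normalize $x$ and $y$ to probability vectors. Payoff differences between rows in $P$ equal those in $v_1$ multiplied by $4/\|y\|_1\le4/r$. Payoff differences between columns in $Q$ equal those in $v_2$ multiplied by $4/\|x\|_1\le6/r$. The normalized pair is thus a $6\vartheta$-well-supported equilibrium of $(P,Q)$, found in time polynomial in its size and $1/\vartheta$. By [CDT09], this implies PPAD $\subseteq$ FP. ∎
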